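# The Iteration Count of Least-Squares Progressive Iterative Approximation for Curves with Scattered Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Cao and Zhang proved that least-squares progressive iterative approximation (LSPIA) converges for singular fitting systems. We determine how long it takes when a B-spline curve of fixed degree $p$, with $n$ equal knot spans, is fitted to $m\sim\kappa n$ data points whose parameters are drawn independently from a continuous density. With probability tending to one, the system is singular, and halving the error takes $n^{\gamma+o(1)}$ iterations for the worst data. The exponent $\gamma>2p$ is given by a moment equation, which is explicit for $p=1$, and no fixed diagonal weights can lower it. If $\kappa\ge1$ and the density vanishes somewhere, $\gamma$ depends only on $p$. It then exceeds $9$ for cubics, and for every $p\ge2$ the limit curves for exact samples of $x^{p+1}$ blow up as $n\to\infty$.

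## 1. Introduction

LSPIA [1] computes a least-squares B-spline fit by repeatedly moving each control point by a weighted sum of nearby residuals. Lin, Cao and Zhang [2] observed that large data sets and data with holes give singular systems, and proved that LSPIA converges for them too. Their proof separates the zero eigenvalue from the positive ones, but does not bound the positive ones from below. This leaves a natural question: *how many iterations does LSPIA need on the singular systems that scattered data produce?*

We answer it for curves of every degree $p\ge1$, with $n$ equal spans and a proportional number of independent random parameters. Let $c(x)$ be the mean number of data points per span near the relative position $x\in[0,1]$, and assume that $c$ is continuous. Then the worst-case iteration count is $n^{\gamma+o(1)}$, where
$$\rho_p(2/\gamma)\cdot\max_x c(x)e^{-c(x)}=1 .$$
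The function $\rho_p$ depends only on the degree, and $\rho_1(s)=\pi s/\sin \pi s$. The exponent is largest when $c$ takes the value $1$. This happens whenever there are at least as many data points as control points and the data have a hole. In that case, multiplying the number of data points by a constant greater than one leaves the exponent unchanged. We also count the slow modes, find the decay rate of noise, and bound the size of the limit curve from below.

LSPIA grew out of progressive iterative approximation for interpolation [3]. Its rate [1], and that of a variant with memory which allows deficient rank [4], are known in terms of the extreme positive singular values of the collocation matrix. Another acceleration is given in [5]. To our knowledge, the order of the smallest positive singular value for scattered data has not been determined. Stability results for random least squares, such as [6], need on the order of $n\log n$ samples and concern nonsingular systems. For dense random designs, a peak of instability at one sample per unknown is well known [7].

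The closest results come from disordered chains. Power laws governed by a moment equation go back to Kesten [8]. Dorsch and Schulz-Baldes [9] proved an upper bound of this kind for the density of small eigenvalues of tridiagonal matrices with independent hopping terms. Our matrices have arbitrary bandwidth, dependent entries and a random zero pattern, and we obtain matching exponents from both sides. We borrow the fractional moment method of Aizenman and Molchanov [10], a block decomposition of Dulmage–Mendelsohn type [11], the growth of splines with prescribed zeros as in [12], and exponential tilting [13].

Section 2 contains the analysis. Section 3 evaluates or bounds the exponent for low degrees, and Section 4 concludes.

## 2. The iterative format and its iteration count

Fix $p\ge1$. Let $N$ be the B-spline with knots $0,1,\dots,p+1$, and put $B_i(t)=N(t-i)$. We fit
$$P(t)=\sum_{i=-p}^{n-1}P_iB_i(t),\qquad 0\le t\le n,$$
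to data $Q_1,\dots,Q_m$ with parameters, or *sites*, $t_1<\dots<t_m$. The coordinates are iterated separately, so we take the data to be scalar. With $A_{ji}=B_i(t_j)$, the LSPIA format is
$$P^{(k+1)}=P^{(k)}+\Lambda A^T(Q-AP^{(k)}).\tag{1}$$

Let $d_i=\sum_jA_{ji}$ and $d_{\max}=\max_id_i$. A diagonal matrix $\Lambda$, which may depend on the sites, is *admissible* if all $\Lambda_{ii}\ge1/d_{\max}$ and the eigenvalues of $\Lambda A^TA$ are at most $1$.

**Remark 1.** The weights $\Lambda_{ii}=1/d_i$ of [2] are admissible by [2, Lemma 1]. If $d_i=0$, the control point $P_i$ never moves, and we may put $\Lambda_{ii}=1/d_{\max}$. The equal weights $I/d_{\max}$ and $I/\|A\|_2^2$ are also admissible, because $\|A\|_2^2\le d_{\max}$.

For admissible weights, (1) converges to a least-squares solution $P^{(\infty)}$. The error $E^{(k)}=A(P^{(k)}-P^{(\infty)})$ satisfies
$$E^{(k)}=(I-A\Lambda A^T)^kE^{(0)}.\tag{2}$$
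The *iteration count* $K$ is the least $k$ such that $\|E^{(k)}\|_2\le\frac12\|E^{(0)}\|_2$ for all $Q$ and $P^{(0)}$. Since $E^{(0)}$ ranges over the column space of $A$,
$$1/(2\lambda_{\min})\le K\le 2/\lambda_{\min},\tag{3}$$
where $\lambda_{\min}$ is the smallest positive eigenvalue of $\Lambda A^TA$.

Throughout, the sites are $m$ independent points with density $\phi(t/n)/n$, arranged in increasing order. Here $\phi$ is a fixed continuous probability density on $[0,1]$, and $m/n\to\kappa\in(0,\infty)$. Put
$$c(x)=\kappa\phi(x),\qquad \theta=\max_{0\le x\le1}c(x)e^{-c(x)}\in(0,1/e].$$
"With high probability" means with probability tending to $1$ as $n\to\infty$. We write $X=n^{a+o(1)}$ if $\log X/\log n\to a$ in probability. Constants $C$ do not depend on $n$, on matrix orders or on indices.

We use four standard facts; see [14] for the first two.

* **(F1)** A square submatrix of a B-spline collocation matrix is nonsingular if its diagonal is positive (Schoenberg–Whitney).
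* **(F2)** If $f=\sum_w f_wB_w$, then $|f_i|\le C\sup|f|$ on each span of the support of $B_i$.
* **(F3)** If $j\le j'$, $i\le i'$, $A_{ji'}>0$ and $A_{j'i}>0$, then all entries in rows $j,\dots,j'$ and columns $i,\dots,i'$ are positive. Indeed, $i'<t_j\le t_{j'}<i+p+1$.
* **(F4)** If $q\ne0$ is a polynomial of degree at most $r$ and $0\le a<1/r$, then $\int_0^1|q|^{-a}\le C(\sup_{[0,1]}|q|)^{-a}$. This follows by factoring $q$ and using Hölder's inequality.

A *window* is a square submatrix of $A$ with consecutive rows, consecutive columns and positive diagonal. For a matrix $X$, write $|X|_s=\sum_{i,j}|X_{ij}|^s$. The first lemma is deterministic. It reduces the singular system to nonsingular ones.

**Lemma 1.** *For $0<s\le1$, the positive singular values $\sigma$ of $A$ satisfy*
$$\sum_\sigma\sigma^{-s}\le\sum_W|W^{-1}|_s+\sum_{(W,W')}|W^{-1}|_s\,|W'^{-1}|_s .\tag{4}$$
*The first sum on the right runs over all windows. The second runs over pairs of windows with no common row, such that $A_{ji}>0$ for some row $j$ of $W$ and some column $i$ of $W'$.*

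**Proof:** By König's theorem, the nonzero entries of $A$ are covered by a set $R$ of rows and a set $D$ of columns, such that $R$ can be matched into $D^c$, and $D$ into $R^c$, along nonzero entries. In particular, the rows in $R^c$ vanish outside $D$, and the rows in $R$ do not. By (F3), crossing pairs in a matching can be exchanged. So there is an increasing map $\mu:D\to R^c$ with $A_{\mu(w),w}>0$ for all $w\in D$.

Fix $i\in D$, and choose such a map minimizing $\sum_w|\mu(w)-\mu(i)|$. Let $[a,b]\ni i$ be the largest interval of integers in $D$ on which $\mu(w)-w$ is constant. The columns $a,\dots,b$ and rows $\mu(a),\dots,\mu(b)$ form a window $W_i$. We claim that these rows vanish outside $[a,b]$.

Suppose one of them has a nonzero entry to the right of column $b$. Then $A_{\mu(b),b+1}>0$ by (F3). Hence $b+1\in D$, and the row $r=\mu(b)+1$ satisfies $r<\mu(b+1)$. By (F3), $A_{r,b+1}>0$, and every column that is nonzero in row $r$ is also nonzero in row $\mu(b)$ or row $\mu(b+1)$. So row $r$ vanishes outside $D$, and $r\in R^c$. Replacing $\mu(b+1)$ by $r$ contradicts minimality. The left side is symmetric, and the claim follows.

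For each $i\in D$, take the row of $W_i^{-1}$ with index $i$ and extend it by zeros. By the claim, these rows form a left inverse $H_1$ of $A_1=A[R^c,D]$. The same argument for $A^T$ gives a right inverse $H_2$ of $A_2=A[R,D^c]$, whose columns come from inverses of windows with rows in $R$. After reordering rows and columns, write
$$A=\begin{pmatrix}A_2&F\\0&A_1\end{pmatrix},\qquad H=\begin{pmatrix}H_2&-H_2FH_1\\0&H_1\end{pmatrix}.$$
Then $AHA=A$, so the Moore–Penrose inverse is $A^+=(A^+A)H(AA^+)$. The outer factors are orthogonal projections, so the singular values of $A^+$ are at most those of $H$.

For $s\le1$, the sum of the $s$th powers of the singular values is a subadditive function of the matrix [15]. Hence $\sum\sigma^{-s}\le|H|_s$. Since $0\le F_{ji}\le1$, this is at most the right side of (4). $\Box$

After an integer translation, a window of order $L$ has the form
$$W=(B_i(u_j))_{j,i=1}^L,\qquad u\in\Omega_L=\{u_1<\dots<u_L:\ j<u_j<j+p+1\}.$$
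Let $G=W^{-1}$, and let $G^{a,b}$ be the inverse of the principal submatrix with indices $a,\dots,b$. The latter depends only on $u_a,\dots,u_b$.

The points $u_j$ lie in $L+p$ spans, with at most $p+1$ in each. Therefore
$$\operatorname{vol}\Omega_L\le\nu^{L+p},\qquad \nu=\sum_{r=0}^{p+1}\frac1{r!}<e.\tag{5}$$
Call $G_{ij}$ a *corner entry* if $i>L-p$ and $j\le p$. Define
$$Z_L(s)=\int_{\Omega_L}\sum_{i>L-p,\ j\le p}|G_{ij}|^s\,du,$$
with $Z_L=0$ for $L\le0$.

**Lemma 2.** *Let $s>0$, $\eta\ge0$ and $ps+(p+1)\eta<1$. Fix $i$, $j$ and all coordinates of $u$ except $u_j$. Let $q$ be either $B_i$ or a function that is a monic polynomial of degree $p+1$ on each span. Then*
$$\int_{\{u_j:\ u\in\Omega_L,\ W_{ji}>0\}}|G_{ij}|^s\,|q(u_j)|^{-\eta}\,du_j\le C(p,s,\eta).$$

**Proof:** Let $f_w$ be the cofactors of row $j$, which do not depend on $u_j$, and put $f=\sum f_wB_w$. Then $G_{ij}=f_i/f(u_j)$, and we may assume $f_i\neq0$. The domain lies in the $p+1$ spans of the support of $B_i$. On each of them, $\sup|f|\ge|f_i|/C$ by (F2), and $\sup|q|\ge1/C$. Now apply Hölder's inequality and (F4). $\Box$

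**Lemma 3.** *For $0<s<1/p$, the limit*
$$\rho_p(s)=\lim_{L\to\infty}Z_L(s)^{1/L}$$
*exists and is finite. Moreover,*
$$\limsup_{L\to\infty}\Big(\int_{\Omega_L}|G|_s\,du\Big)^{1/L}\le\max\{\rho_p(s),\nu\}.\tag{6}$$

**Proof:** We first derive two identities, then bound single entries, and finally prove that the limit exists.

(1) *Two identities.* For $j\le k<i$, block multiplication in $GW=I$ and $WG=I$ gives
$$G_{ij}=-\sum G_{ia}W_{ab}G^{1,k}_{bj},\tag{7}$$
$$G_{ij}=-\sum G^{k+1,L}_{ia}W_{ab}G_{bj}.\tag{8}$$
We call $k$ the cut. Both sums run over $b\le k<a$ with $W_{ab}>0$. For such a pair $a<u_a<b+p+1$, so
$$a-b\le p,\qquad W_{rw}>0\ \text{ whenever } b\le w\le r\le a.\tag{9}$$
Thus each sum has at most $p^2$ terms. Since $s<1$ and $W_{ab}\le1$, we can estimate term by term and drop the factor $W_{ab}$.

(2) *Single entries.* We claim that, for $i\ge j$,
$$\int_{\Omega_L}|G_{ij}|^s\,du\le C\nu^{L-i+j}\,(1+Z_{i-j-1}).\tag{10}$$
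For any $i,j$, Lemma 2 and (5) bound the integral over $\{W_{ji}>0\}$ by $C\nu^L$. This covers $i=j$.

For $i>j$, use (7) with cut $i-1$. By (9), $W_{ai}>0$ in each term, so integration in $u_a$ removes $|G_{ia}|^s$ by Lemma 2. The other variables among $u_i,\dots,u_L$ contribute a volume of at most $C\nu^{L-i}$. It remains to integrate $|G^{1,i-1}_{bj}|^s$, where $i-p\le b<i$.

If $b\le j$, then $W_{jb}>0$ by (9), and this integral is at most $C\nu^i\le C\nu^{j+p}$. If $b>j$, apply (8) with cut $j$ to $G^{1,i-1}$. The terms are
$$G^{j+1,i-1}_{ba'}W_{a'b'}G^{1,i-1}_{b'j},\qquad\text{with } W_{jb'}>0 .$$
Integration in $u_j$ removes the last factor, and $u_1,\dots,u_{j-1}$ contribute $C\nu^j$. The first factor is a corner entry for a window of order $i-j-1$. This proves (10).

Entries with $i<j$ are handled by the reflection $t\mapsto L+p+2-t$. By induction on $L$, all these integrals are finite.

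(3) *The limit.* Let $k\ge p$ and $L\ge k+2p$. Expand a corner entry $G_{ij}$ by (7) with cut $k$, and then $G_{ia}$ by (8) with cut $a$. Each term is at most
$$|G^{a+1,L}_{ia'}|\,|G_{b'a}|\,|G^{1,k}_{bj}|,\qquad\text{with } k<a\le k+p,\quad W_{ab'}>0 .$$
The outer factors are corner entries. They depend on disjoint sets of variables, neither containing $u_a$. Integrating first in $u_a$ gives
$$Z_L\le CZ_k\max_{1\le r\le p}Z_{L-k-r}.$$
Iterating with $k$ fixed yields
$$\limsup_LZ_L^{1/L}\le\max_{1\le r\le p}(CZ_k)^{1/(k+r)}<\infty.$$
Letting $k\to\infty$ along a sequence that realizes $\liminf Z_k^{1/k}$ proves that the limit exists. Finally, (6) follows by summing (10) and its reflection. $\Box$

**Lemma 4.** *For $0<s<1/p$,*
$$\rho_p(s)\ge\int_0^1\big((1+1/x)^p-2^p\big)^s\,dx.\tag{11}$$
*Equality holds for $p=1$, so $\rho_1(s)=\pi s/\sin\pi s$.*

**Proof:** Restrict to $u_j=j+x_j$ with $0<x_j<1$. The spline $f=\sum_iG_{i1}B_i$ vanishes on $(-\infty,1]$ and at $u_2,\dots,u_L$, and $f(u_1)=1$. Let $y_j=(f^{(k)}(j)/k!)_{k=0}^{p-1}$. On $[1,2]$ we have $f(t)=(t-1)^p/x_1^p$, so $y_2=x_1^{-p}v$, where $v_k=\binom pk$.

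For $2\le j\le L$, the condition $f(u_j)=0$ determines the leading coefficient of $f$ on $[j,j+1]$. This gives
$$y_{j+1}=-T(x_j)\,y_j,\qquad T_{kl}(x)=\binom pkx^{l-p}-\binom lk\ge0\quad(0\le k,l<p).$$
By the binomial theorem,
$$(T(x)v)_k=\big((1+1/x)^p-2^{p-k}\big)v_k\ge\big((1+1/x)^p-2^p\big)v_k .$$
Hence
$$\max_{i>L-p}|G_{i1}|\ge|f(L+1)|\ge\prod_{j=2}^L\big((1+1/x_j)^p-2^p\big),$$
and (11) follows by integration.

For $p=1$, $W$ is tridiagonal, and $G_{L1}=0$ unless $u_j<j+1$ for all $j\ge2$. In the latter case, $|G_{L1}|=|G^{1,2}_{21}|\prod_{j\ge3}(1-x_j)/x_j$. So $Z_L=Z_2\,(\pi s/\sin\pi s)^{L-2}$. $\Box$

**Lemma 5.** *The function $\psi=\log\rho_p$ is convex. For each $\theta\in(0,1/e]$, there is a unique $s_*\in(0,1/p)$ with*
$$\theta\rho_p(s_*)=1,\tag{12}$$
*and $\theta\rho_p(s)-1$ has the sign of $s-s_*$. The number*
$$\gamma=\gamma_p(\theta)=2/s_*$$
*exceeds $2p$, increases strictly with $\theta$, and tends to $2p$ as $\theta\to0$. Also, $\gamma_p(\theta)\ge p\,\gamma_1(\theta)$.*

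**Proof:** Each $\log Z_L$ is convex, so $\psi$ is convex and continuous. Hölder's inequality and (5) give
$$\rho_p(s)\le\rho_p(s')^{s/s'}\nu^{1-s/s'}\qquad(s<s').$$
Thus $\limsup_{s\to0}\rho_p(s)\le\nu<1/\theta$. By (11), $\rho_p(s)\to\infty$ as $s\to1/p$. Convexity now gives all assertions except the last. For that one, $(1+1/x)^p-2^p\ge(1/x-1)^p$ implies $\rho_p(s)\ge\rho_1(ps)$. $\Box$

We now return to the random matrix $A$. Write $c_n(t)=m\phi(t/n)/n$.

**Lemma 6.** *For $0<s<s_*$ and all large $n$, we have $\mathbb E\sum_\sigma\sigma^{-s}\le Cn$.*

**Proof:** The expected number of runs of $L$ consecutive sites at positions $v_1<\dots<v_L$ has density
$$\frac{m!}{(m-L)!\,m^L}\Big(1-\frac Mm\Big)^{m-L}\prod_jc_n(v_j),\qquad M=\int_{v_1}^{v_L}c_n .$$
By Stirling's formula, the factor before the product is
$$e^{-M}\,\frac{\Pr\{\mathrm{Poisson}(m-M)=m-L\}}{\Pr\{\mathrm{Poisson}(m)=m\}}\le Ce^{-M}\sqrt{\frac m{m-L+1}}\le C\sqrt L\,e^{-M}.$$
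For two runs with no common site, the same formulas hold with $L+L'$ and $M+M'$.

Let $v=z+u$, with $z$ an integer and $u\in\Omega_L$. Extend $c$ by constants outside $[0,1]$, and put $\bar c_j=c((z+j)/n)$. By uniform continuity,
$$c_n(v_j)\le\bar c_j+o(1),\qquad M\ge\sum_j(\bar c_j-o(1))-C,$$
uniformly in $z$, $L$ and $u$. So, for any $\varepsilon>0$ and large $n$,
$$e^{-M}\prod_jc_n(v_j)\le C(\theta+\varepsilon)^L .$$

There are at most $n+p$ translations $z$ for a window in (4). For a pair of orders $L,L'$, there are at most $L+L'+2p$ relative translations. Hence the expectation of (4) is at most $Cn(U+U^2)$, where
$$U=\sum_{L\ge1}L^2(\theta+\varepsilon)^L\int_{\Omega_L}|G|_s\,du .$$
Since $\theta\max\{\rho_p(s),\nu\}<1$, (6) shows that $U<\infty$ for small $\varepsilon$. $\Box$

An *isolated block* is a nonsingular square submatrix $S$ of $A$ whose rows and columns contain no nonzero entry of $A$ outside $S$. Let $h_i=\max_jA_{ji}$.

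**Lemma 7.** *Let $0<\beta<\gamma$ and $\varepsilon>0$. With high probability, $A$ has at least $n^{1-\beta/\gamma-\varepsilon}$ disjoint isolated blocks $S$, each having a column $i$ and a row $j$ such that*
$$h_i\,|(S^{-1})_{ij}|\ge n^{\beta/2},\qquad |(S^{-1}y)_i|\ge n^{\beta/2}.\tag{13}$$
*Here $y$ lists the values $t_r^{p+1}$ at the sites of the block.*

**Proof:** Choose $s\in(s_*,1/p)$ at which $\psi$ is differentiable. By convexity, such points are dense, and $\alpha=\psi'(s)>0$. Fix $0<\delta<\min\{1,\alpha/2\}$, and put
$$L=\Big\lceil\frac{\beta\log n}{2\alpha-4\delta}\Big\rceil .$$

(1) *Construction of blocks.* A *configuration* consists of $p+1$ increasing points in $(0,1)$, a vector $u\in\Omega_L$, and $p+1$ increasing points in $(L+p+1,L+p+2)$. Suppose that the sites in an interval $z+(-p,L+2p+2)\subset(0,n)$ are exactly a configuration translated by the integer $z$. We use translated coordinates and indices.

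These sites and the columns $-p,\dots,L+p+1$ give
$$S=\begin{pmatrix}S_1&0&0\\ *&W&*\\0&0&S_2\end{pmatrix}.$$
The diagonal blocks are nonsingular by (F1). These columns have their supports in the interval, and these sites meet no other column. So $S$ is an isolated block, and $(S^{-1})_{ij}=G_{ij}$ for $1\le i,j\le L$.

Suppose $G_{ij}\ne0$. Then there is a unique combination $f$ of the B-splines of the block, omitting $B_i$, that interpolates $(t+z)^{p+1}$ at all points of the configuration except $u_j$. The function $q(t)=(t+z)^{p+1}-f(t)$ does not depend on $u_j$, and is monic of degree $p+1$ on each span. The full interpolant is $f$ plus $q(u_j)$ times the Lagrange spline of $u_j$. Hence
$$(S^{-1}y)_i=G_{ij}\,q(u_j).$$
Call a configuration *good* if some corner entry satisfies
$$\big|\log|G_{ij}|-\alpha L\big|\le\delta L,\qquad h_i\ge e^{-\delta L},\qquad |q(u_j)|\ge e^{-\delta L}.\tag{14}$$
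By the choice of $L$, a good configuration satisfies (13).

(2) *The volume of good configurations.* Give the pairs (configuration, corner position) the measure with density $|G_{ij}|^s$. Its total mass is $Z_L(s)/((p+1)!)^2=e^{L\psi(s)+o(L)}$. We show that each condition in (14) fails on an exponentially small fraction of this mass. Let $\eta>0$ be small.

The first condition fails on a mass of at most
$$e^{-\eta\delta L}\big(Z_L(s+\eta)e^{-\eta\alpha L}+Z_L(s-\eta)e^{\eta\alpha L}\big).$$
This suffices, because $\psi(s\pm\eta)\mp\eta\alpha=\psi(s)+o(\eta)$.

For the second condition, use (7) with cut $i-1$, the bound $h_i\ge B_i(u_a)$, and Lemma 2 in the variable $u_a$. For the third, use (8) with cut $j$ and Lemma 2 in the variable $u_j$. In both cases the remaining factor is a corner entry, and the variables on which it does not depend have bounded volume. Integrating over configurations with $G_{ij}\neq0$, we obtain
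$$\int|G_{ij}|^sh_i^{-\eta}\le CZ_{i-1}(s),\qquad\int|G_{ij}|^s|q(u_j)|^{-\eta}\le CZ_{L-j}(s).$$
Both bounds are $e^{L\psi(s)+o(L)}$. By Markov's inequality, each of these two conditions fails on a fraction at most $e^{-\eta\delta L+o(L)}$.

Where (14) holds, the density is at most $e^{s(\alpha+\delta)L}$. So, uniformly in $z$, the good configurations have volume at least
$$\rho_p(s)^L\,e^{-s(\alpha+\delta)L-o(L)}.\tag{15}$$

(3) *Counting.* Let $x_0$ maximize $ce^{-c}$. Choose an interval $J\subset(2p,n-2p)$ of length $n^{1-\delta}$, within distance $o(n)$ of $nx_0$. On $J$ we have $c_n=c(x_0)+o(1)$.

The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability [16]. So, with an error $O(n^{-\delta})$ in probability, we may replace the sites in $J$ by a Poisson process of intensity $c_n$.

Place $n^{1-\delta-o(1)}$ disjoint intervals $z+(-p,L+2p+2)$ in $J$. Each has length $L+O(1)$, and a configuration has $L+O(1)$ points. So each interval holds exactly a good configuration with probability at least $\theta^Le^{-o(L)}$ times (15). Since $\theta\rho_p(s)>1$, this is at least $e^{-s(\alpha+\delta)L}$ for large $n$.

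These events are independent, and their expected number is at least $n^{\chi-o(1)}$, where
$$\chi=1-\delta-\frac{\beta s(\alpha+\delta)}{2\alpha-4\delta}.$$
Taking $s$ close to $s_*$, and then $\delta$ small, brings $\chi$ arbitrarily close to $1-\beta/\gamma>0$. Chebyshev's inequality completes the proof. $\Box$

The two preceding lemmas give the main result.

**Theorem 1.** *Let the knots be uniform, let the sites be independent with continuous density as above, and let $m/n\to\kappa\in(0,\infty)$. Let $\Lambda$ be admissible, and let $\gamma=2/s_*$ be given by (12). Denote by $\mathcal N(x)$ the number of eigenvalues of $\Lambda A^TA$ in $(0,x]$. Then*
$$\mathcal N(n^{-\beta})=n^{1-\beta/\gamma+o(1)}\qquad\text{for fixed }0<\beta<\gamma,$$
*while $\mathcal N(n^{-\beta})=0$ with high probability for fixed $\beta>\gamma$. Consequently, the iteration count of LSPIA is*
$$K=n^{\gamma+o(1)}.$$

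**Proof:** Each $d_i$ is at most the number of sites in $p+1$ spans, a binomial variable with bounded mean. A union bound gives $d_{\max}\le\log n$ with high probability.

The positive eigenvalues $\lambda$ of $\Lambda A^TA$ are those of $A\Lambda A^T$. This matrix dominates $AA^T/d_{\max}$ and has the same kernel. So Lemma 6 and Markov's inequality give, for each $s<s_*$ and with high probability,
$$\sum_{\lambda>0}\lambda^{-s/2}\le d_{\max}^{s/2}\sum_\sigma\sigma^{-s}\le n\log n.\tag{16}$$
Hence $\mathcal N(n^{-\beta})\le n^{1-\beta s/2}\log n$. Taking $s$ close to $s_*$ proves both upper bounds.

For the lower bound, the diagonal entries of $\Lambda^{1/2}A^TA\Lambda^{1/2}$ are at most $1$, so $\Lambda_{ii}^{-1/2}\ge h_i$. Let $S$ be a block from Lemma 7, and let $\Lambda_S$ contain the weights of its columns. By (13), $(S\Lambda_S^{1/2})^{-1}$ has an entry of modulus at least $n^{\beta/2}$. Since $S\Lambda_S^{1/2}$ is a direct summand of $A\Lambda^{1/2}$, each block contributes an eigenvalue in $(0,n^{-\beta}]$. This proves the lower bound.

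Thus $\lambda_{\min}=n^{-\gamma+o(1)}$, and (3) gives the formula for $K$. $\Box$

**Remark 2.** No other positive diagonal weights do better. If (1) converges for all data, the eigenvalues of $\Lambda A^TA$ are below $2$, so $\Lambda_{ii}^{-1/2}\ge h_i/\sqrt2$. The bound $K\ge n^{\gamma-\varepsilon}$ therefore holds with high probability for all such $\Lambda$ simultaneously.

**Remark 3.** With high probability $A^TA$ is singular, even after the zero columns of $A$ are deleted. In the Poisson approximation above, an interval of $2p+1$ spans in $J$ has probability bounded below of containing just one site, in its middle span. This produces $p+1$ proportional nonzero columns.

Theorem 1 concerns the worst data. The same exponent appears for white noise and for exact polynomial data.

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold.*

*(a) Let $P^{(0)}=0$, and let the $Q_j$ be independent standard normal variables, independent of the sites. If $k=\lfloor n^\beta\rfloor$ with $0<\beta<\gamma$, then*
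$$\frac1m\,\mathbb E_Q\|E^{(k)}\|_2^2=k^{-1/\gamma+o(1)}.$$

*(b) Let $Q_j=(t_j/n)^{p+1}$ and $\varepsilon>0$. With high probability, for every initial value $P^{(0)}$,*
$$\max_{0\le t\le n}|P^{(\infty)}(t)|\ge n^{\gamma/2-p-1-\varepsilon}.$$
*In particular, the limit curves blow up if $\gamma>2p+2$.*

**Proof:** (a) Here $-E^{(0)}$ is the orthogonal projection of $Q$ onto the column space of $A$. By (2),
$$\mathbb E_Q\|E^{(k)}\|_2^2=\sum_{\lambda>0}(1-\lambda)^{2k}.$$
For $k\ge2$, this is at least $\mathcal N(n^{-\beta})/16$, and Theorem 1 gives the lower bound. Also, $(1-\lambda)^{2k}\le(k\lambda)^{-s/2}$, so (16) with $s$ close to $s_*$ gives the upper bound.

(b) On an isolated block, every least-squares solution equals $n^{-p-1}S^{-1}y$. Apply the second inequality of (13), with $\beta$ close to $\gamma$, and then (F2). $\Box$

**Remark 4.** Both theorems also hold with Bézier end conditions. These multiply $A$ on the right by a matrix whose norm and inverse norm are bounded independently of $n$, so Lemma 6 persists. The blocks of Lemma 7 use only interior B-splines and do not change.

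## 3. Example

For linear B-splines with uniformly distributed sites, (12) reads
$$\frac{\sin(2\pi/\gamma)}{2\pi/\gamma}=\kappa e^{-\kappa}.$$
Solving this scalar equation gives the following rounded values.

| Sites per span $\kappa$ | $1$ | $2$ or $0.406$ | $3$ or $0.179$ | $5$ or $0.035$ |
|---|---|---|---|---|
| Exponent $\gamma_1$ | $2.86$ | $2.59$ | $2.31$ | $2.07$ |

The paired ratios have the same value of $\kappa e^{-\kappa}$, so they give equal exponents in every degree.

Now let $\kappa\ge1$, and let the data have a hole, in the sense that $\phi$ vanishes somewhere. By continuity $c$ takes the value $1$, so $\theta=1/e$, whatever $\kappa$ and the shape of the hole. By Lemma 5, $\rho_p(s)>e$ then implies $\gamma_p>2/s$. Lemma 4 gives the following bounds.

* For $p=1$, we have $\rho_1(5/7)>2.8>e$. So $\gamma_1>2.8$, and $\gamma_p>2.8\,p$ for all $p$.
* For $p=2$, we have $(1+1/x)^2-4=(1-x)(1+3x)/x^2$. This is at least $x^{-2}$ on $(0,2/3]$, and at least $3(1-x)$ on $[2/3,1]$. Hence $\rho_2(1/3)\ge3(2/3)^{1/3}+1/4>e$, and $\gamma_2>6$.
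* For $p=3$, we have $(1+1/x)^3-8\ge x^{-3}$ on $(0,0.9]$. Hence $\rho_3(2/9)\ge3(0.9)^{1/3}>e$, and $\gamma_3>9$.

Thus $\gamma_p(1/e)>2p+2$ for every $p\ge2$, and the limit curves in Theorem 2(b) blow up. For cubics, with high probability, the iteration count exceeds $n^9$. The limit curve for exact samples of $x^4$ on $[0,1]$ then has maximum modulus greater than $\sqrt n$.

These statements are asymptotic. The blocks responsible for them are rare, and we have not estimated how large $n$ must be before they appear.

## 4. Conclusions

For uniform B-spline curves of any fixed degree, and proportionally many independent sites with continuous density, we determined the exponent of the iteration count of singular LSPIA. It depends on the sampling only through $\max ce^{-c}$, and it is the same for the weights of [2] as for equal weights. When $\kappa\ge1$, the data have a hole and $p\ge2$, the limit whose existence is proved in [2] can be far from the sampled function even without noise. A closed form of $\rho_p$ for $p\ge2$, and the exponents for patches and solids, remain open.
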